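# OPTIMAL CONSTANTS IN CONCENTRATION INEQUALITIES FOR CONTRACTING MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

We determine the best constant in the information inequalities of Marton and Samson for Markov chains with prescribed contraction coefficients. When these coefficients are at most $\theta$, the best dimension-free constant is $(1+\sqrt\theta)/(1-\sqrt\theta)$, in place of $(1-\sqrt\theta)^{-2}$. It is also optimal in Talagrand's convex distance inequality and in the concentration of convex Lipschitz functions. For general $\Phi$-mixing samples, we show that Samson's constant $\|\Gamma\|^2$ may be replaced by $4\|\Gamma\|-3$, which is optimal within a factor 2. Tail bounds for empirical processes follow.

## 1. Introduction

For a set $A\subset S^n$ and a point $y\in S^n$, Talagrand's convex distance is

$$f_{\rm conv}(A,y)=\sup_{\alpha_i\ge0,\ |\alpha|\le1}\ \inf_{x\in A}\ \sum_{i=1}^n\alpha_i\mathbf 1_{x_i\ne y_i},$$

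where $|\alpha|$ is the Euclidean norm. Talagrand [15] proved that, for a product measure $P$ and with $\kappa=1$,

$$P(A)P(B)\le e^{-t^2/(4\kappa)}\qquad\text{whenever } f_{\rm conv}(A,\cdot)\ge t\ge 0\text{ on }B. \tag{1.1}$$

Marton [9] derived this from an inequality between measures, an approach pursued by Dembo [3] and now part of the theory of weak transport costs [6]. Her distance is given by

$$d_2(Q,R)^2=\inf\ \sum_{i=1}^n\mathbb E\big[\mathbb P(X_i\ne Y_i\mid Y)^2\big],$$

where the infimum is over random vectors $X$ and $Y$ with respective laws $Q$ and $R$. Write $H(Q|P)=\mathrm{Ent}_P(dQ/dP)$ for the relative entropy. Then (1.1) follows from the two information inequalities

$$\max\{d_2(Q,P),\,d_2(P,Q)\}^2\le 2\kappa\,H(Q|P)\qquad\text{for all }Q. \tag{1.2}$$

Marton obtained such inequalities for contracting Markov chains. The main theorem of Samson [13] states that (1.2) holds for the law of any sample with $\kappa=\|\Gamma\|^2$, where $\Gamma$ is a triangular matrix of square roots of mixing coefficients. For a Markov chain whose kernels contract total variation by a factor $\theta<1$, this gives $\kappa=(1-\sqrt\theta)^{-2}$.

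Later work has mostly enlarged the class of admissible measures. Marton [10] and Wintenberger [16] allow other couplings and other metrics, and Paulin [11] proves a convex distance inequality under Dobrushin's uniqueness condition. Related results for the Hamming distance are in [2] and [7]. Concerning the size of $\kappa$, Paulin [12] pointed out that grouping the variables into blocks gives constants proportional to the mixing time. For the chains above, Samson's theorem applied to blocks of the best length gives about $12.4/(1-\theta)$ as $\theta\to1$. For sums $\sum g_i(X_i)$, optimal Hoeffding constants are known through spectral methods [8], [4], which rely on additivity. To our knowledge, the best constant in (1.1) or (1.2) was not known for any $\theta\in(0,1)$.

Our main result, Theorem 1, is that the best constant independent of $n$ is

$$\kappa(\theta)=\frac{1+\sqrt\theta}{1-\sqrt\theta}. \tag{1.3}$$

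This is Samson's constant multiplied by $1-\theta$, and it behaves like $4/(1-\theta)$ as $\theta\to1$. In fact we find the exact constant for every $n$, every sequence of contraction coefficients and every weighting of the coordinates. The proof uses a new coupling, in which mass that has already been displaced absorbs the later discrepancies between $P$ and $Q$.

Theorem 2 concerns arbitrary samples. By averaging the block construction over the position of the blocks, we prove (1.2) with

$$\kappa=\min_{r\in\{1,2,\dots\}}\frac{(\|\Gamma\|+r-1)^2}{r}\le\min\big\{\|\Gamma\|^2,\ 4\|\Gamma\|-3\big\}. \tag{1.4}$$

By Theorem 1, a constant valid for all samples with $\|\Gamma\|\le x$ is at least $2x-1$. We do not close this factor 2 outside the setting of Theorem 1.

Section 2 contains the two theorems, their consequences and their proofs. Section 3 treats empirical processes.

## 2. Sharp information inequalities and their consequences

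Let $P$ be the law of a sample $(X_1,\dots,X_n)$ with values in a standard Borel space $S$. We write $X_i^j=(X_i,\dots,X_j)$ and $\|\mu-\nu\|_{\rm TV}=\sup_A|\mu(A)-\nu(A)|$. We use two matrices to describe the dependence.

Suppose first that the sample is a Markov chain, not necessarily homogeneous, with an arbitrary initial law and kernels $K_i(\cdot|x)=\mathscr L(X_i|X_{i-1}=x)$. Let $\theta_2,\dots,\theta_n\in[0,1]$ satisfy

$$\|K_i(\cdot|x)-K_i(\cdot|y)\|_{\rm TV}\le\theta_i,\qquad x,y\in S. \tag{2.1}$$

Let $\Theta$ be the symmetric matrix with $\Theta_{ii}=1$ and

$$\Theta_{ij}=(\theta_{i+1}\cdots\theta_j)^{1/2},\qquad i<j.$$

For a general sample, let $\Gamma=(\gamma_i^j)$ be upper triangular with unit diagonal and, for $i<j$,

$$(\gamma_i^j)^2=\sup_{x,y}\big\|\mathscr L(X_j^n|X_1^i=x)-\mathscr L(X_j^n|X_1^i=y)\big\|_{\rm TV}. \tag{2.2}$$

The supremum may be restricted to any set of full measure for $\mathscr L(X_1^i)$. These coefficients are at most those of [13], (2.2). For Markov chains they are also at most those of [13], (2.3).

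Finally, for weights $w_i>0$, put $W=\operatorname{diag}(w_1,\dots,w_n)$ and

$$d_w(Q,R)^2=\inf_{X\sim Q,\,Y\sim R}\ \sum_{i=1}^nw_i\,\mathbb E\big[\mathbb P(X_i\ne Y_i\mid Y)^2\big].$$

The conditioning is on the whole vector $Y$. For unit weights this is $d_2$, and it agrees with [13], (2.10), by the Cauchy–Schwarz inequality. If $X$ and $Y$ are conditionally independent given $Z$, Jensen's inequality gives

$$\|\mathbb P(X_i\ne Y_i|Y)\|_2\le\|\mathbb P(X_i\ne Z_i|Z)\|_2+\|\mathbb P(Z_i\ne Y_i|Y)\|_2. \tag{2.3}$$

This yields Marton's triangle inequality for $d_2$.

**THEOREM 1.** *Let $P$ be the law of a Markov chain satisfying (2.1). For every probability measure $Q$ on $S^n$,*

$$\max\{d_w(Q,P),\,d_w(P,Q)\}^2\le2\,\|W^{1/2}\Theta W^{1/2}\|\,H(Q|P). \tag{2.4}$$

*For every $n$, $(\theta_i)$ and $(w_i)$, the constant is the best possible in each of the two inequalities, even among chains with values in $\{0,1\}$.*

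*In particular, if $\theta_i\le\theta<1$ for all $i$, then (1.2) holds with $\kappa=\kappa(\theta)$. No smaller constant is valid for all $n$, even among stationary homogeneous chains on finite sets.*

**THEOREM 2.** *The law of an arbitrary sample satisfies (1.2) with the constant (1.4), where $\Gamma$ is defined by (2.2).*

For a $\Phi$-mixing process we have $(\gamma_i^j)^2\le2\Phi_{j-i}$. Theorem 2 then gives

$$\kappa=1+4\sum_{k\ge1}\sqrt{2\Phi_k}\qquad\text{in place of}\qquad\Big(1+\sum_{k\ge1}\sqrt{2\Phi_k}\Big)^2.$$

The chains in the last part of Theorem 1 satisfy $\|\Gamma\|\le x:=(1-\sqrt\theta)^{-1}$, and $\kappa(\theta)=2x-1$. This is the lower bound stated after (1.4).

Samson also considers coefficients for which the two pasts differ only in their last coordinate ([13], (2.1)). For that matrix the square cannot be removed in general. Indeed, take $X_1=\dots=X_n$, with conditional laws depending only on $x_1$. Its norm is then at most $1+\sqrt n$, while the two-state example below, with all $\theta_i=1$, requires $\kappa$ arbitrarily close to $n$.

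We next list the consequences. The deductions are those of Marton and Samson, together with the duality of Bobkov and Götze [1]. In the three corollaries, $\kappa$ is any constant for which (1.2) holds, for example (1.3) or (1.4).

**COROLLARY 1.** *Let $f$ and $\alpha_1,\dots,\alpha_n$ be bounded measurable functions on $S^n$, with $\alpha_i\ge0$ and*

$$f(y)-f(x)\le\sum_{i=1}^n\alpha_i(y)\mathbf 1_{x_i\ne y_i},\qquad x,y\in S^n. \tag{2.5}$$

*Then*

$$\int e^{f-\mathrm E_Pf-\kappa|\alpha|^2/2}\,dP\le1,\qquad\int e^{\mathrm E_Pf-f}\,dP\le e^{\kappa\,\mathrm E_P|\alpha|^2/2}, \tag{2.6}$$

*and $\mathrm{Ent}_P(e^f)\le2\kappa\int|\alpha|^2e^f\,dP$.*

**COROLLARY 2.** *If $S=[0,1]$ and $f$ is convex and 1-Lipschitz on $[0,1]^n$, then for $t\ge0$ each of $P(f\ge\mathrm E_Pf+t)$ and $P(f\le\mathrm E_Pf-t)$ is at most $e^{-t^2/(2\kappa)}$.*

**COROLLARY 3.** *If $A$ and $B$ have positive probability and $f_{\rm conv}(A,\cdot)\ge t$ on $B$, then*

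$$t\le\sqrt{2\kappa\log\frac1{P(A)}}+\sqrt{2\kappa\log\frac1{P(B)}}.$$

*In particular (1.1) holds.*

PROOF OF THE COROLLARIES. Integrate (2.5) against a coupling and apply the Cauchy–Schwarz inequality. For all probability measures $R,R'$ and all weights, this gives

$$\int f\,dR-\int f\,dR'\le\Big(\int\sum_i\frac{\alpha_i^2}{w_i}\,dR\Big)^{1/2}d_w(R',R). \tag{2.7}$$

Take unit weights and $(R,R')=(Q,P)$ or $(P,Q)$. By (1.2), the right-hand side is at most $\frac\kappa2\int|\alpha|^2dR+H(Q|P)$. The formula $\log\int e^gdP=\sup_Q\{\int g\,dQ-H(Q|P)\}$ now gives (2.6). For $Q$ proportional to $e^fP$, Jensen's inequality and (2.7) give

$$H(Q|P)\le\int f\,dQ-\mathrm E_Pf\le\Big(2\kappa H(Q|P)\int|\alpha|^2dQ\Big)^{1/2},$$

which is the entropy bound.

For Corollary 2, extend $f$ to a convex 1-Lipschitz function on $\mathbb R^n$. Let the $\alpha_i$ be the absolute values of the coordinates of its subgradient of least norm. Then (2.5) holds with $|\alpha|\le1$. Apply (2.6) to $tf/\kappa$ and use Markov's inequality.

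For Corollary 3, let $X$ and $Y$ have laws $P_A=P(\cdot|A)$ and $P_B=P(\cdot|B)$. An infimum over $A$ is at most an average over $A$, so $f_{\rm conv}(A,Y)^2\le\sum_i\mathbb P(X_i\ne Y_i|Y)^2$ almost surely. Hence

$$t\le d_2(P_A,P_B)\le d_2(P_A,P)+d_2(P,P_B),$$

and (1.2) completes the proof. □

The next statement contains the optimality assertions of Theorem 1.

**PROPOSITION 1.** *The constants of Theorem 1 are optimal in the sense stated there. Moreover, neither (1.1) nor Corollary 2 holds with a constant smaller than $\kappa(\theta)$ for all $n$ and all $\{0,1\}$-valued chains with $\theta_i\le\theta$.*

PROOF. Let $S$ be finite, and suppose that one of the two inequalities in (2.4) holds with a constant $c$ in place of the norm. Let $f(x)=\sum g_i(x_i)$ with $g_i\ge0$. Then (2.5) holds with $\alpha_i(y)=g_i(y_i)$. The measures $Q=(1\pm\delta(f-\mathrm E_Pf))P$ satisfy $2H(Q|P)=\delta^2\operatorname{Var}_Pf+o(\delta^2)$. Using (2.7) with the appropriate sign and letting $\delta\to0$, we get

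$$\operatorname{Var}\Big(\sum_ig_i(X_i)\Big)\le c\sum_i\frac{\mathbb E\,g_i(X_i)^2}{w_i}. \tag{2.8}$$

*Two-state chains.* Let $X_1$ be Bernoulli with parameter $\varepsilon$. If $\theta_i>0$, set $K_i(1|1)=\theta_i$ and $K_i(1|0)=0$. If $\theta_i=0$, set $K_i(1|\cdot)=\varepsilon$. With $\pi_i=\mathbb EX_i$, we have

$$\frac{\operatorname{Cov}(X_i,X_j)}{\sqrt{\pi_i\pi_j}}\longrightarrow\Theta_{ij}\qquad(\varepsilon\to0).$$

Take $g_i(x)=z_i\sqrt{w_i/\pi_i}\,x$, where $z$ is a nonnegative top eigenvector of $W^{1/2}\Theta W^{1/2}$. Then (2.8) gives $c\ge\|W^{1/2}\Theta W^{1/2}\|$.

*Stationary chains.* If all $\theta_i$ equal $\theta$, the row sums of $\Theta$ are at most $\kappa(\theta)$, and $n^{-1}\sum_{i,j}\Theta_{ij}\to\kappa(\theta)$. For $\theta=0$ the preceding example is stationary, so let $\theta>0$. Consider the chain on $\{0,\dots,N\}$ which moves from $k<N$ to $k+1$ with probability $\theta$, and in all other cases returns to $0$. It satisfies (2.1), and its invariant law is $\pi(k)=\pi(0)\theta^k$. For the stationary chain and $g(k)=\theta^{-k/2}$,

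$$\mathbb E\,g(X_i)^2=(N+1)\pi(0),\qquad\mathbb E\,g(X_i)\le\frac{\pi(0)}{1-\sqrt\theta}.$$

Keeping only the paths which move up $l$ times, we also have

$$\mathbb E\,g(X_i)g(X_{i+l})\ge(N+1-l)\,\pi(0)\,\theta^{l/2}.$$

Use (2.8) with unit weights, and let $N\to\infty$ and then $n\to\infty$. This gives $c\ge\kappa(\theta)$.

*The corollaries.* Let $c<\kappa(\theta)$. The first example provides a two-state chain and numbers $a_i\ge0$ and $v>\sum a_i^2\,\mathbb EX_i$ such that $\sigma^2:=\operatorname{Var}(\sum a_iX_i)>cv$. Concatenate $N$ independent copies of this chain. The contraction coefficients remain at most $\theta$. Extend $(a_i)$ periodically and put

$$\bar a_i=\frac{a_i}{\sqrt{Nv}},\qquad f_0(x)=\sum_i\bar a_ix_i,\qquad D=\Big\{x\in\{0,1\}^{nN}:\sum_i\bar a_i^2x_i\le1\Big\}.$$

For $z>0$, let $A=D\cap\{f_0\le\mathbb Ef_0-z\}$ and $B=D\cap\{f_0\ge\mathbb Ef_0+z\}$.

The choice $\alpha_i=\bar a_iy_i$ shows that $f_{\rm conv}(A,y)\ge2z$ for $y\in B$. Also, the function

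$$f(x)=\sup\{\langle\alpha,x\rangle:0\le\alpha_i\le\bar a_i,\ |\alpha|\le1\}$$

is convex, 1-Lipschitz and equal to $f_0$ on $D$. So either (1.1) or Corollary 2 with constant $c$ would give $P(A)P(B)\le e^{-z^2/c}$.

As $N\to\infty$, $P(D)\to1$ and $f_0-\mathbb Ef_0$ converges in law to a centered Gaussian variable of variance $\sigma^2/v$. Letting $z\to\infty$ then gives $c\ge\sigma^2/v$, a contradiction. □

It remains to prove the upper bounds. We first describe the argument for (2.4). In [13], the discrepancies between $P$ and $Q$ at successive times are corrected separately, and their effects are added by the triangle inequality. Here a label marks the part of the mass of $X$ which is currently separated from $Y$, and this mass is used first whenever a new discrepancy appears. The conditional probability of the label then depends on the future of $Y$. We control its fluctuations by including a convex function of it in the induction hypothesis.

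For $x\le1$, let

$$\chi(x)=2\big[(1-x)\log(1-x)+x\big]\ge0.$$

Up to normalization, this is a cost function used by Samson [14] for product measures. For $0\le b\le1$, put $\chi_b(x)=\chi(x)-bx^2$. On $[0,1]$,

$$\chi_b(x)=(1-b)x^2+\sum_{k\ge3}\frac{2x^k}{k(k-1)}, \tag{2.9}$$

so $\chi_b$ is convex and nondecreasing there. For a random variable $q$ with values in $[0,1]$, write

$$J_b(q)=\mathbb E\chi_b(q)-\chi_b(\mathbb Eq)\ge0.$$

We need three lemmas. For $m=0$, inequality (2.11) is Marton's one-dimensional lemma (see [13], Lemma 2).

**LEMMA 1.** *Let $\eta,\sigma$ be probability measures on a finite set and let $m\in[0,1]$. Put $u=1-(1-m)\sigma/\eta$ on the support of $\eta$, and $D=\min\{H(\eta|\sigma),\,(1-m)H(\sigma|\eta)\}$. Then*

$$\mathrm E_\eta\,\chi(u_+)\le\chi(m)+2D, \tag{2.10}$$

$$\mathrm E_\eta\,u_+^2\le m^2+2D. \tag{2.11}$$

PROOF. We may assume $m<1$. Note that $\mathrm E_\eta u\ge m$. If $\sigma\ll\eta$, then

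$$\mathrm E_\eta\chi(u_+)\le\mathrm E_\eta\chi(u)=\chi(m)+2(1-m)H(\sigma|\eta).$$

If $\eta\ll\sigma$, consider $g(x)=-2\log(1-x)-\chi(x_+)$ on $(-\infty,1)$. Since $\chi'(0)=0$ and $\chi''(x)=2/(1-x)$, the function $g$ is convex and increasing. Hence $\mathrm E_\eta g(u)\ge g(m)$, which reads $\mathrm E_\eta\chi(u_+)\le\chi(m)+2H(\eta|\sigma)$. This proves (2.10). Subtracting $\mathrm E_\eta\chi_1(u_+)\ge\chi_1(m)$ gives (2.11). □

In the next two lemmas, $\theta,b\in(0,1)$ and $m\in[0,1]$ are fixed, and

$$\beta=(1-\theta)b,\qquad\lambda_0=1-\beta,\qquad\lambda_1=\lambda_0+m\beta,\qquad b'=\frac{\theta b}{\lambda_0}. \tag{2.12}$$

Observe that $\lambda_0\ge\max\{\theta,1-b\}$ and $\lambda_1\ge m$, and that

$$1-\lambda_1=(1-m)\beta,\qquad1-b'=\frac{1-b}{\lambda_0},\qquad b-b'=\frac{(1-b)\beta}{\lambda_0}.$$

**LEMMA 2.** *Let $0<m\le\lambda\le\lambda_1$. If $q$ takes values in $[0,1]$ and has mean $m/\lambda$, then*

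$$J_{b'}(\lambda q)\le\lambda J_b(q).$$

PROOF. If $m=1$, then $q$ is constant. Otherwise let $Z=\lambda q$, which has mean $m$. By (2.9), and since $\lambda\le\lambda_1$,

$$\lambda J_b(q)-J_{b'}(Z)\ge(1-b)\Big(\frac1{\lambda_1}-\frac1{\lambda_0}\Big)\operatorname{Var}Z+\sum_{k\ge3}\frac{2(\lambda_1^{1-k}-1)}{k(k-1)}\,(\mathbb EZ^k-m^k).$$

The first term is at least $-(m\beta/\lambda_1)\operatorname{Var}Z$, because $1-b\le\lambda_0$. The identity

$$z^k-m^k-km^{k-1}(z-m)=(z-m)^2\sum_{i=0}^{k-2}(i+1)m^iz^{k-2-i}$$

gives $\mathbb EZ^k-m^k\ge(k-1)m^{k-2}\operatorname{Var}Z$. Bernoulli's inequality gives $\lambda_1^{1-k}-1\ge(k-1)(1-m)\beta/\lambda_1$. Since $2(k-1)/k\ge1$, the series is at least

$$\frac{(1-m)\beta}{\lambda_1}\sum_{k\ge3}m^{k-2}\operatorname{Var}Z=\frac{m\beta}{\lambda_1}\operatorname{Var}Z.\qquad\square$$

Let $h(t)=t\log\frac t\theta+(1-t)\log\frac{1-t}{1-\theta}$. We use the convention $0/0=0$.

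**LEMMA 3.** *Let $t,t_0,t_1\in[0,1]$, with $t=\theta$ or $t_0=t_1=\theta$. Put*

$$s=(1-m)\frac{(t-t_0)_+}{t},\qquad\lambda=\min\Big\{\lambda_1,\frac m{m+s}\Big\}. \tag{2.13}$$

*Then $m\le\lambda\le1-s$, and*

$$\begin{aligned}&b\,\frac{(1-m)(t_0-t)_+^2+m(t_1-t)_+^2}{1-t}+bt\Big(\frac{m^2}\lambda+\frac{s^2}{1-\lambda}\Big)\\&\qquad\le b'm^2+2\big[h(t)+(1-m)h(t_0)+mh(t_1)\big].\end{aligned} \tag{2.14}$$

PROOF. The bounds on $\lambda$ follow from $m+s\le1$ and $\lambda_1\ge m$. The function $\psi(x)=m^2/x+s^2/(1-x)$ is convex, with minimum $(m+s)^2$ at $m/(m+s)$. Thus $\lambda$ minimizes $\psi$ on $[0,\lambda_1]$.

By Taylor's formula, both relative entropies between Bernoulli laws with parameters $x<y$ are at least

$$\frac{(y-x)^2}{2y(1-x)}. \tag{2.15}$$

One of $t$ and $t_\ell$ equals $\theta$, so

$$\frac{(t_\ell-t)_+^2}{1-t}\le2\big[h(t)+h(t_\ell)\big],\qquad\ell=0,1. \tag{2.16}$$

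There are three cases.

*Case 1: $t\le t_0$.* Then $s=0$ and $t\le\theta$, so $bt\psi(\lambda)\le b\theta\psi(\lambda_0)=b'm^2$. The first term of (2.14) is bounded by (2.16).

*Case 2: $t>t_0=t_1=\theta$.* The first term of (2.14) vanishes. Put $v=1-\theta/t$, so that $s=(1-m)v$. By (2.15), $2h(t)\ge tv^2/(1-\theta)$. Moreover,

$$bt\psi(\lambda)\le bt\psi(\lambda_1)=\frac{btm^2}{\lambda_1}+(1-m)\frac{tv^2}{1-\theta},\qquad b'm^2=\frac{bt(1-v)m^2}{\lambda_0}.$$

It therefore suffices to show that

$$m\beta\Big(\frac1{\lambda_1}-\frac{1-v}{\lambda_0}\Big)\le v^2.$$

With $z=m\beta/\lambda_1\in[0,1)$, the left-hand side equals $z(v-z)/(1-z)$. This is nonpositive if $z\ge v$. Otherwise both $z$ and $(v-z)/(1-z)$ lie in $[0,v]$.

*Case 3: $t=\theta>t_0$.* By (2.16), the first term of (2.14) is at most $2mh(t_1)$. We must show that

$$b\theta\psi(\lambda)\le b'm^2+2(1-m)h(t_0). \tag{2.17}$$

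Suppose first that $\theta s\le(1-\theta)m$. Then $(1-m)(1-t_0)=(1-m)(1-\theta)+\theta s\le1-\theta$, and (2.15) gives

$$2(1-m)h(t_0)\ge\frac{\theta s^2}{(1-m)(1-t_0)}\ge\frac{\theta s^2}{1-\theta}=b\theta\psi(\lambda_0)-b'm^2.$$

This implies (2.17).

Suppose next that $\theta s>(1-\theta)m$. Then $m/(m+s)<\theta\le\lambda_0$, so $\psi(\lambda)=(m+s)^2$. Put $T=\theta(m+s)^2-m^2$. Apply (2.11) to the Bernoulli laws $\eta$ and $\sigma$ with parameters $\theta$ and $t_0$. Since $u(1)=m+s$, we get $T\le2(1-m)h(t_0)$. On the other hand,

$$T\ge\frac{1-\theta}{\theta}\,m^2\ge\frac\beta{\lambda_0}\,m^2,$$

so $(b-b')m^2\le(1-b)T$. Hence $b\theta\psi(\lambda)=bT+bm^2\le T+b'm^2$, which gives (2.17). □

We can now state the induction. Assume that $S$ is finite and that $0<\theta_i<1$ for all $i$. Define

$$b_n=w_n,\qquad b_j'=\frac{\theta_jb_j}{1-(1-\theta_j)b_j},\qquad b_{j-1}=w_{j-1}+b_j'\quad(2\le j\le n). \tag{2.18}$$

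For a probability measure $\rho$ on $S$, let $P_j^\rho$ be the law of the chain at times $j,\dots,n$, started at time $j$ with law $\rho$. For a random path $Z=(Z_j,\dots,Z_n)$ and an event $A$, write

$$H_\rho(Z|A)=H\big(\mathscr L(Z|A)\,\big|\,P_j^\rho\big),\qquad H_*(Z|A)=\min_\rho H_\rho(Z|A).$$

The chain rule for entropy gives

$$H_\rho(Z)=H(\mathscr L(Z_j)|\rho)+H_*(Z),\qquad H_*(Z)=\sum_z\mathbb P(Z_j=z)\,H_{\delta_z}(Z|Z_j=z). \tag{2.19}$$

Relative entropy is jointly convex and $\rho\mapsto P_j^\rho$ is affine. Hence $H_*$ is a convex function of the law of $Z$. Terms conditioned on null events are omitted throughout.

**PROPOSITION 2.** *Assume that $b_1,\dots,b_n\in(0,1)$, and fix $j$ and $\rho$. Suppose we are given the law of a path $Y=(Y_j,\dots,Y_n)$ and the law of a pair $(L,X)$, where $X=(X_j,\dots,X_n)$ and $L\in\{0,1\}$. Put $m=\mathbb P(L=1)$ and*

$$\mathcal E_Y=H_\rho(Y),\qquad\mathcal E_X=(1-m)H_\rho(X|L=0)+mH_*(X|L=1).$$

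*Assume that both are finite and that at least one is zero. Then there is a coupling of $Y$ and $(L,X)$ for which $p_k=\mathbb P(X_k\ne Y_k|Y)$ and $q=\mathbb P(L=1|Y)$ satisfy*

$$\sum_{k=j}^nw_k\,\mathbb Ep_k^2+\mathbb E\chi_{b_j}(q)\le2(\mathcal E_X+\mathcal E_Y)+\chi(m). \tag{2.20}$$

PROOF. Since $\mathbb Eq=m$, inequality (2.20) is equivalent to

$$\sum_{k=j}^nw_k\,\mathbb Ep_k^2+J_{b_j}(q)\le2(\mathcal E_X+\mathcal E_Y)+b_jm^2. \tag{2.21}$$

If $\rho=\delta_y$, finiteness of the entropies forces $Y_j=y$, and $X_j=y$ on $\{L=0\}$. Then $p_j\le q$ for every coupling. If in addition $j=n$, then $q=m$ and (2.21) holds because $b_n=w_n$. The following two steps complete a backward induction on $j$.

*Step 1: from Dirac masses at time $j$ to arbitrary $\rho$ at time $j$.*

Let $\eta=\mathscr L(Y_j)$ and $\sigma=\mathscr L(X_j|L=0)$, with $\sigma=\rho$ if $m=1$. Couple $Y_j$ with $(L,X_j)$ so that

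$$\mathbb P(L=0,\ X_j=Y_j=y)=\min\{\eta(y),(1-m)\sigma(y)\},\qquad y\in S.$$

Take $Y_j$ conditionally independent of $X$ given $(L,X_j)$. Set $L'=0$ on $\{L=0,X_j=Y_j\}$ and $L'=1$ elsewhere. Then $L\le L'$ and $\mathbb P(L'=1|Y_j=y)=u(y)_+$, with $u$ as in Lemma 1.

For each $y$, consider the laws of $Y$ and of $(L',X)$ given $Y_j=y$. Let $\mathcal E_Y^y$ and $\mathcal E_X^y$ be their entropies relative to $\delta_y$. The law of $X$ given $(Y_j,L')$ is a mixture of its laws given $(L,X_j)$. So (2.19) and the convexity of $H_*$ give

$$\sum_y\eta(y)\mathcal E_Y^y=\mathcal E_Y-H(\eta|\rho),\qquad\sum_y\eta(y)\mathcal E_X^y\le\mathcal E_X-(1-m)H(\sigma|\rho).$$

In particular, whichever of $\mathcal E_X,\mathcal E_Y$ vanishes also vanishes for each $y$.

Apply the Dirac case for each $y$ and mix the couplings according to $\eta$. Then draw $L$ from its conditional law given $(Y_j,L',X)$. This produces a coupling of $Y$ and $(L,X)$. Since $q\le\mathbb P(L'=1|Y)$ and $\chi_{b_j}$ is nondecreasing, the left-hand side of (2.20) is at most

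$$2(\mathcal E_X+\mathcal E_Y)-2H(\eta|\rho)-2(1-m)H(\sigma|\rho)+\mathrm E_\eta\chi(u_+).$$

One of $\eta,\sigma$ equals $\rho$, so (2.10) gives (2.20).

*Step 2: from arbitrary $\rho$ at time $j+1$ to $\rho=\delta_y$ at time $j$.*

Write $\theta=\theta_{j+1}$ and $b=b_{j+1}$, and use the notation (2.12). Thus $b_j=w_j+b'$. Let $X'=X_{j+1}^n$ and $Y'=Y_{j+1}^n$, and set

$$\pi_0=K_{j+1}(\cdot|y),\qquad\pi_1=\mathbb E\big[K_{j+1}(\cdot|X_j)\,\big|\,L=1\big],$$

with $\pi_1=\pi_0$ if $m=0$. By joint convexity of relative entropy,

$$\mathcal E_Y=H_{\pi_0}(Y'),\qquad\mathcal E_X\ge\sum_{\ell=0,1}\mathbb P(L=\ell)\,H_{\pi_\ell}(X'|L=\ell).$$

By (2.1), $\|\pi_0-\pi_1\|_{\rm TV}\le\theta$. Hence there are probability measures $\mu,\nu_0,\nu_1$ such that

$$\pi_\ell=(1-\theta)\mu+\theta\nu_\ell,\qquad\ell=0,1.$$

Attach $\{0,1\}$-valued variables $F$ to $Y$ and $G$ to $(L,X)$ by

$$\mathbb P(F=1|Y)=\frac{\theta\nu_0(Y_{j+1})}{\pi_0(Y_{j+1})},\qquad\mathbb P(G=1|L,X)=\frac{\theta\nu_L(X_{j+1})}{\pi_L(X_{j+1})}.$$

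Put $t=\mathbb P(F=1)$ and $t_\ell=\mathbb P(G=1|L=\ell)$, with $t_\ell=\theta$ if $\{L=\ell\}$ is null. Attaching a variable to two measures by the same kernel does not change their relative entropy. The chain rule therefore gives

$$\mathcal E_Y=h(t)+(1-t)H_\mu(Y'|F=0)+tH_{\nu_0}(Y'|F=1), \tag{2.22}$$

$$\begin{aligned}\mathcal E_X\ge\sum_\ell\mathbb P(L=\ell)\big[h(t_\ell)&+(1-t_\ell)H_\mu(X'|L=\ell,G=0)\\&+t_\ell H_{\nu_\ell}(X'|L=\ell,G=1)\big].\end{aligned} \tag{2.23}$$

One of the left-hand sides is zero, so $t=\theta$ or $t_0=t_1=\theta$. Define $s$ and $\lambda$ by (2.13).

We first couple $F$ alone with $(L,G,X)$. Take $F$ independent of $L$, with $\mathbb P(F\ne G|L=\ell)=|t-t_\ell|$, and conditionally independent of $X$ given $(L,G)$. Given $F=1$, the event $\{L=1\}$ then has probability $m$, and $\{L=0,G=0\}$ has probability $s$.

We now partition the space into four cells. The first two are $A_\ell=\{F=0,L=\ell\}$, $\ell=0,1$. The event $\{F=1\}$ is divided into $A_2$ and $A_3$ as follows. Its part with $L=1$ goes to $A_2$, and its part with $(L,G)=(0,0)$ goes to $A_3$. Its part with $(L,G)=(0,1)$ is split by an independent coin so that $\mathbb P(A_2)=t\lambda$. This is possible because $m\le\lambda\le1-s$.

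Each cell receives a reference law $\rho_c$ and a new label $L'$:

| Cell | Probability | $\rho_c$ | $L'$ | $m_c=\mathbb P(L'=1\mid A_c)$ |
|---|---|---|---|---|
| $A_0$ | $(1-m)(1-t)$ | $\mu$ | $G$ | $(t_0-t)_+/(1-t)$ |
| $A_1$ | $m(1-t)$ | $\mu$ | $G$ | $(t_1-t)_+/(1-t)$ |
| $A_2$ | $t\lambda$ | $\nu_0$ | $L$ | $m/\lambda$ |
| $A_3$ | $t(1-\lambda)$ | $\nu_0$ | $1-G$ | $s/(1-\lambda)$ |

On the cell $A_c$, consider the law of $(L',X')$ given $A_c$, and the law of $Y'$ given the value that $F$ takes on $A_c$. Let $\mathcal E_X^c$ and $\mathcal E_Y^c$ be their entropies relative to $\rho_c$.

Given $(L,G)$, the path $X'$ is independent of the cell. On $A_c\cap\{L'=0\}$ the pair $(L,G)$ is constant, and the reference law for this value in (2.23) is $\rho_c$. On $A_c\cap\{L'=1\}$ we use the convexity of $H_*$ and the fact that $H_*\le H_\rho$ for every $\rho$. It follows from (2.22) and (2.23) that

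$$\begin{aligned}\sum_c\mathbb P(A_c)\mathcal E_Y^c&=\mathcal E_Y-h(t),\\\sum_c\mathbb P(A_c)\mathcal E_X^c&\le\mathcal E_X-(1-m)h(t_0)-mh(t_1).\end{aligned} \tag{2.24}$$

In particular, the induction hypothesis applies on every nonnull cell. Denote the resulting conditional probabilities by $p_k^c$ and $q_c$. Mix these couplings, and draw $(L,G,X_j)$ from its conditional law given the cell and $(L',X')$. We obtain a coupling of $Y$ and $(L,X)$ in which $Y$ is conditionally independent of the cell given $F$.

For $k>j$, Jensen's inequality gives $\mathbb Ep_k^2\le\sum_c\mathbb P(A_c)\mathbb E(p_k^c)^2$. Average (2.21) over the cells, and discard the nonnegative terms $J_b(q_c)$ for $c\ne2$. The quantity $b\sum_c\mathbb P(A_c)m_c^2$ is exactly the left-hand side of (2.14). Hence (2.24) and Lemma 3 yield

$$\sum_{k>j}w_k\,\mathbb Ep_k^2+t\lambda J_b(q_2)\le2(\mathcal E_X+\mathcal E_Y)+b'm^2. \tag{2.25}$$

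It remains to account for time $j$. Let $\bar q=\mathbb P(L=1|Y,F)$. We have $\{L=1\}=A_1\cup(A_2\cap\{L'=1\})$. By the conditional independence just noted,

$$\bar q=m\ \text{ on }\{F=0\},\qquad\bar q=\lambda q_2\ \text{ on }\{F=1\}.$$

Using in turn $p_j\le q$, Jensen's inequality and Lemma 2, we get

$$\begin{aligned}w_j\mathbb Ep_j^2+\mathbb E\chi_{b_j}(q)&\le\mathbb E\chi_{b'}(q)\le\mathbb E\chi_{b'}(\bar q)\\&=\chi_{b'}(m)+tJ_{b'}(\lambda q_2)\\&\le\chi(m)-b'm^2+t\lambda J_b(q_2).\end{aligned}$$

If $A_2$ is null, then $\bar q=m$ and the terms involving $q_2$ are absent. Adding this inequality to (2.25) gives (2.20). □

PROOF OF THEOREM 1. By Proposition 1, only (2.4) remains to be proved. The bound $\|\Theta\|\le\kappa(\theta)$ follows from the row sums.

Assume first that $S$ is finite and $0<\theta_i<1$. By homogeneity in $w$, it suffices to bound both squared distances by $2H(Q|P)$ when $\|W^{1/2}\Theta W^{1/2}\|<1$. This condition means that $\Theta^{-1}-W$ is positive definite.

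The matrix $\Theta$ is the covariance matrix of $Z_1=\xi_1$, $Z_i=\sqrt{\theta_i}Z_{i-1}+\sqrt{1-\theta_i}\,\xi_i$, where the $\xi_i$ are independent standard Gaussian variables. Thus the quadratic form of $\Theta^{-1}-W$ is the case $j=n$ of

$$\mathcal Q_j(z_1,\dots,z_j)=z_1^2+\sum_{i=2}^j\frac{(z_i-\sqrt{\theta_i}\,z_{i-1})^2}{1-\theta_i}-\sum_{i<j}w_iz_i^2-b_jz_j^2.$$

Suppose that $j\ge2$ and $\mathcal Q_j$ is positive definite. The coefficient of $z_j^2$ is then positive, so $(1-\theta_j)b_j<1$. Minimizing over $z_j$ gives $\mathcal Q_{j-1}$, with $b_{j-1}$ as in (2.18), and this form is again positive definite. Hence all the $b_j$ are well defined and positive, and $b_1<1$. Since $b_j'<b_{j-1}$, and $1-b_j'$ has the sign of $1-b_j$, we obtain $b_j<1$ for $j=2,\dots,n$ successively.

We may assume $H(Q|P)<\infty$. Apply Proposition 2 with $j=1$, $L=0$ and $\rho$ the initial law of the chain. Taking the laws of $(X,Y)$ to be $(Q,P)$ and then $(P,Q)$ gives the two inequalities.

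The general case follows by approximation. Up to a Borel isomorphism, $S$ is a compact metric space. We have

$$\mathbb E\big[\mathbb P(X_i\ne Y_i|Y)^2\big]=\sup_\alpha\ \mathbb E\big[2\alpha(Y)\mathbf 1_{X_i\ne Y_i}-\alpha(Y)^2\big],$$

where the supremum is over continuous $\alpha\ge0$. The set $\{x_i\ne y_i\}$ is open, so this expression is weakly lower semicontinuous in the law of $(X,Y)$. By compactness, $d_w$ is jointly weakly lower semicontinuous.

Fix $\varepsilon>0$. Choose successively Borel maps $\tau_n,\dots,\tau_1$ from $S$ to $S$, with finite ranges $S_n,\dots,S_1$, which move each point by at most $\varepsilon$. Once $\tau_i$ is chosen, we can require of $\tau_{i-1}$ that

$$\big|K_i(\tau_i^{-1}\{z\}|x)-K_i(\tau_i^{-1}\{z\}|\tau_{i-1}x)\big|\le\frac\varepsilon{|S_i|},\qquad x\in S,\ z\in S_i.$$

Let $\hat P$ be the law of the finite chain with initial law $\mathscr L(\tau_1X_1)$ and kernels

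$$\hat K_i(z|x)=\frac{K_i(\tau_i^{-1}\{z\}|x)+\varepsilon/|S_i|}{1+\varepsilon},\qquad z\in S_i.$$

It satisfies (2.1) with coefficients $(\theta_i+\varepsilon/2)/(1+\varepsilon)\in(0,1)$. Let $\tau P$ and $\tau Q$ be the images of $P$ and $Q$ under $(\tau_1,\dots,\tau_n)$. By construction $\tau P\le(1+\varepsilon)^n\hat P$. Therefore

$$H(\tau Q|\hat P)\le H(Q|P)+n\varepsilon,$$

and $\hat P\to P$, $\tau Q\to Q$ weakly as $\varepsilon\to0$. Apply the finite case to $\hat P$ and $\tau Q$, and pass to the limit. □

The proof of Theorem 2 combines Samson's interpolation between $Q$ and $P$ with Paulin's blocks. The added ingredient is the average over the position of the blocks. We use Goldstein's theorem [5]: any two laws on $S^k$ have a coupling $(U,V)$ such that, simultaneously for all $j\le k$,

$$\mathbb P(U_j^k\ne V_j^k)=\|\mathscr L(U_j^k)-\mathscr L(V_j^k)\|_{\rm TV}.$$

PROOF OF THEOREM 2. Applying a map with finite range to each coordinate increases neither the relative entropy nor the coefficients (2.2). By the lower semicontinuity just proved, we may assume that $S$ is finite. We may also assume $Q\ll P$.

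For $0<t<n$, let $Q^{(t)}(x)=Q(x_1^t)P(x_{t+1}^n|x_1^t)$. Set $Q^{(t)}=P$ for $t\le0$ and $Q^{(t)}=Q$ for $t\ge n$. Let $D_i$ be the $Q$-average of the relative entropy of the $i$th conditional law of $Q$ with respect to that of $P$. Then $\sum_iD_i=H(Q|P)$. Put $D_i=0$ for $i\notin\{1,\dots,n\}$.

Fix $r\ge1$. For $1\le t\le n+r-1$, define $e_t\ge0$ by

$$e_t^2=2\sum_{t-r<i\le t}D_i,\qquad\text{so that}\qquad\sum_te_t^2=2rH(Q|P).$$

Couple $U\sim Q^{(t)}$ and $V\sim Q^{(t-r)}$ as follows, ignoring indices outside $\{1,\dots,n\}$. The coordinates up to time $t-r$ are equal. Given them, the blocks indexed by $(t-r,t]$ are maximally coupled. Given $U_1^t$ and $V_1^t$, the remaining coordinates are coupled by Goldstein's theorem. In particular, $U=V$ on $\{U_1^t=V_1^t\}$.

Let $u=\mathbb P(U_1^t\ne V_1^t|U_1^t)$. Inequality (2.11) with $m=0$, applied given the common past, gives $\mathbb Eu^2\le e_t^2$. Given $U_1^t$, the path $U_{t+1}^n$ is independent of $V_1^t$. Hence $p_j=\mathbb P(U_j\ne V_j|U)$ satisfies $p_j\le u$ for all $j$. Moreover $p_j=0$ for $j\le t-r$, and $\mathbb E[p_j|U_1^t]\le(\gamma_t^j)^2u$ for $j>t$. Using $p_j^2\le up_j$, we obtain

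$$\|p_j\|_2\le e_t\quad(t-r<j\le t),\qquad\|p_j\|_2\le\gamma_t^je_t\quad(j>t).$$

Since (2.11) contains both relative entropies, the same bounds hold when we condition on $V$.

For each residue class of $t$ modulo $r$, compose these couplings into a Markov chain leading from $P$ to $Q$, and apply (2.3) along it. Then mix the $r$ resulting couplings of $P$ and $Q$ with equal weights. They have the same marginals, so their conditional probabilities of disagreement are averaged. If $Y$ denotes either end of the mixed coupling and $X$ the other, we find

$$\|\mathbb P(X_j\ne Y_j|Y)\|_2\le\frac1r\Big(\sum_{t\le j}\gamma_t^je_t+\sum_{l=1}^{r-1}e_{j+l}\Big).$$

The Euclidean norm in $j$ of the right-hand side is at most $r^{-1}(\|\Gamma\|+r-1)\sqrt{2rH(Q|P)}$. This proves (1.2) with $\kappa=(\|\Gamma\|+r-1)^2/r$.

The choice $r=1$ gives $\|\Gamma\|^2$. With $a=\|\Gamma\|-1$ and $r=\max\{1,\lceil a\rceil\}$, we get

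$$\frac{(a+r)^2}r=4a+\frac{(r-a)^2}r\le4\|\Gamma\|-3.\qquad\square$$

## 3. Tail bounds for empirical processes

Let $\mathscr F$ be a countable class of measurable functions on $S$ with $0\le g\le M$ for all $g\in\mathscr F$, and let

$$Z=\sup_{g\in\mathscr F}\sum_{i=1}^ng(X_i).$$

Samson ([13], Theorem 2) proved the following bounds with $\kappa=\|\Gamma\|^2$. His argument applies with the constants obtained above.

**THEOREM 3.** *Let $\kappa=\|\Theta\|$ for a Markov chain satisfying (2.1), or let $\kappa$ be given by (1.4) for an arbitrary sample. For every $t>0$,*

$$\mathbb P(Z\ge\mathbb EZ+t)\le\exp\Big(-\frac{t^2}{2\kappa M(\mathbb EZ+t)}\Big) \tag{3.1}$$

*and*

$$\mathbb P(Z\le\mathbb EZ-t)\le\exp\Big(-\frac{t^2}{2\kappa M\,\mathbb EZ}\Big). \tag{3.2}$$

PROOF. Suppose first that $\mathscr F$ is finite. For $y\in S^n$, let $g_y$ be the first function which attains $f(y)=\max_g\sum_ig(y_i)$. Then (2.5) holds with $\alpha_i(y)=g_y(y_i)$, and $|\alpha|^2\le Mf$. Applying (2.6) to $\xi f$, with $\xi\ge0$, gives

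$$\mathbb E\,e^{(\xi-\kappa M\xi^2/2)Z}\le e^{\xi\mathbb EZ},\qquad\mathbb E\,e^{\xi(\mathbb EZ-Z)}\le e^{\kappa M\xi^2\mathbb EZ/2}.$$

These inequalities extend to countable classes by bounded convergence. We may assume $\mathbb EZ>0$. Markov's inequality gives (3.1) with $\xi=t/(\kappa M(\mathbb EZ+t))$, and (3.2) with $\xi=t/(\kappa M\,\mathbb EZ)$. □

For chains with contraction coefficients at most $\theta$, the dimension-free exponents in (3.1) and (3.2) are thus larger than those of [13] by the factor $1/(1-\theta)$.
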